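# Lazy Hypothesis Sketching: Optimal Regret in Constant Time per Round for Online Kernel Selection in Continuous Kernel Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel selection in a continuous kernel space calls for optimal regret at a per-round cost that does not grow with the number of rounds $T$. The existing constant-time guarantee gives $O(\sqrt T)$ regret only when the hypotheses take values of order $1/\sqrt T$. We remove this assumption by a lazy hypothesis sketching approach. The main idea is to reuse the subgradients of nearby examples, and to pay for their errors with the excess loss that these errors force on every competitor. We first sketch the instances on two grids, so that a typical update increments one counter. Then we select the kernel and sample the prediction exactly, while evaluating the hypotheses on a vanishing fraction of rounds. Consider the hinge loss on a bounded domain of any fixed dimension $d$, with any interval of Gaussian bandwidths. We prove $O(\sqrt T)$ regret, in expectation and with high probability against adaptive adversaries, using $O(d)$ expected operations per round and memory polylogarithmic in $T$. The constant in the time bound is absolute. The order of the regret is optimal, and so is the running time.

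## 1 Introduction

An online kernel learner predicts the labels of a stream of instances and competes with the best hypothesis in a reproducing kernel Hilbert space (RKHS) [Kivinen *et al.*, 2001]. In online kernel selection the kernel is unknown too, and the competitor may use any of the candidates [Yang *et al.*, 2012]. The basic continuous example is the family of Gaussian kernels with bandwidths in an interval. Ideally, the learner should have regret $O(\sqrt T)$ and spend no more time on an instance than it takes to read it.

Zhang and Liao [2020] proposed OKS-SIL, a hypothesis sketching algorithm for this family with constant cost per round. Their regret bound is $O(\sqrt T)$ when the hypothesis values are $O(1/\sqrt T)$, but linear in $T$ for values of constant size. Zhang *et al.* [2021] obtained further $O(\sqrt T)$ bounds, also under assumptions, through a surrogate hypothesis space. For finitely many kernels, Li and Liao [2022; 2024] studied the trade-off between regret and a budget of stored examples. Their worst-case bounds are linear for a constant budget. For one Gaussian kernel in fixed dimension, Taylor features [Cotter *et al.*, 2011] give $O(\sqrt T)$ regret in polylogarithmic time per round, and Jézéquel *et al.* [2019] used them for the square loss. Li and Liao [2023] reached $O(d\ln T+\ln^2T)$ time for the hinge loss when the eigenvalues of the kernel matrix decay exponentially. To our knowledge, $O(\sqrt T)$ hinge regret on arbitrary bounded data has not been obtained in time per round independent of $T$, even for one Gaussian kernel.

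In this paper we obtain it for the whole continuous kernel space, in the optimal expected time $O(d)$. Several of our tools are known:

- replacing instances by representatives of cells [Le *et al.*, 2017];
- randomized multilevel debiasing [Rhee and Glynn, 2015];
- using stored gradients as control variates [Defazio *et al.*, 2014] and sharing them among neighbors [Hofmann *et al.*, 2015; Allen-Zhu *et al.*, 2016];
- quadratic surrogate losses [Hazan *et al.*, 2007; van Erven and Koolen, 2016];
- exact sampling from successive approximations [Devroye, 1986].

Gradient sharing normally relies on smoothness. Under the hinge loss, arbitrarily close examples can have different subgradients. Our new step is to show that each such disagreement pays for a quadratic damping term, and that this term absorbs the variance caused by the disagreement.

## 2 Notations and Background

Let $[T]=\{1,\dots,T\}$ and $[a]_+=\max\{a,0\}$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. We take $\mathcal X=[0,1]^d$. Any known bounded domain reduces to this case by translating and rescaling. Labels lie in $\{-1,1\}$, and the loss is $\ell(v,y)=[1-yv]_+$. Let $\mathcal H_\sigma$ be the RKHS of $\kappa_\sigma(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$. For $\Omega=[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ and $R\ge1$, the competitors are
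$$\mathcal F_R=\bigcup_{\sigma\in\Omega}\{f\in\mathcal H_\sigma:\|f\|_{\mathcal H_\sigma}\le R\}.$$

At round $t$, the adversary chooses $(x_t,y_t)$. It may use everything that happened earlier, but not the learner's random draws of round $t$. The learner sees $x_t$, outputs $\hat y_t$, and then sees $y_t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F_R}\sum_{t=1}^T\ell(f(x_t),y_t).$$
Arithmetic operations, elementary functions, comparisons, integer parts, uniform draws and memory accesses have unit cost. Integer parts are used only to locate grid cells.

Theorem 1 of Zhang and Liao [2020] measures all norms in $\mathcal H_{\sigma_{\min}}$. It assumes that distinct buffered instances are more than $\sqrt3\,\sigma_{\max}$ apart, and that the derivatives of the predictions in $\sigma$ are bounded. Its bound contains a term equal to $T$ times the magnitude of certain optimal hypotheses on the data. The rate $O(\sqrt T)$ follows by assuming that this magnitude is $O(1/\sqrt T)$. The total hinge loss of such a hypothesis is within $O(\sqrt T)$ of that of the constant prediction $0$. We make none of these assumptions.

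We use three standard facts.

- **(K)** If $c^2\kappa'-\kappa$ is a positive semidefinite kernel, then $\mathcal H_\kappa\subseteq\mathcal H_{\kappa'}$ and $\|f\|_{\mathcal H_{\kappa'}}\le c\|f\|_{\mathcal H_\kappa}$ [Aronszajn, 1950]. If $\kappa(x,x')=\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x')$, then each $f\in\mathcal H_\kappa$ equals $\sum_\alpha u_\alpha\varphi_\alpha$ for some $u$ with $\|u\|_2=\|f\|_{\mathcal H_\kappa}$ [Steinwart and Christmann, 2008, Theorem 4.21].
- **(A)** (Azuma–Hoeffding.) Suppose each of $T$ martingale differences lies, given the past, in an interval of length $2c$. Then their sum exceeds $c\sqrt{2Tr}$ with probability at most $e^{-r}$.
- **(E)** For gain vectors $g_t\in[-c,c]^M$, the weights $p_{t,j}\propto\exp(\rho\sum_{i<t}g_{i,j})$ satisfy $\sum_t(g_{t,j}-\langle p_t,g_t\rangle)\le\rho^{-1}\ln M+\rho Tc^2/2$ for every $j$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].

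## 3 Lazy Hypothesis Sketching Approach

In this section we construct the sketch for one bandwidth $\sigma\in\Omega$. Fix $\varepsilon\in(0,1]$ and set
$$U=e^{\varepsilon/2}R,\qquad M=1+\Big\lfloor\frac d\varepsilon\ln\frac{\sigma_{\max}}{\sigma_{\min}}\Big\rfloor,\qquad n=\Big\lceil\frac{2d}{\sigma_{\min}^2}+2\ln T\Big\rceil,\qquad D=\binom{n+d}{d},$$
$$\Lambda=D\ln(3T)+\ln(4MT),\qquad Q=\lceil120\,UM\Lambda/\varepsilon\rceil,$$
$$k=\lceil\sqrt d\,Q^3/\sigma_{\min}\rceil,\qquad m=2^Mk^dQ^3,\qquad B=2(km)^d.$$
Here $M$ counts bandwidths, $D$ counts features, and $B$ is the memory budget. Features will be computed about once in $Q$ rounds, and weight vectors about once in $m$ rounds. The two stepsizes and the damping parameter are
$$\eta=U/\sqrt T,\qquad \rho=\sqrt{2\ln M/T},\qquad\lambda=m^2Q^2/\sqrt T.$$

For fixed $d,R,\Omega,\varepsilon$, both $B$ and $m$ are polylogarithmic in $T$. Hence there is a $T_0=T_0(d,R,\Omega,\varepsilon)$ such that every $T\ge T_0$ satisfies
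$$T\ge Bm^8.\tag{1}$$
We assume (1) from now on. Since $Q\ge\max\{120/\varepsilon,U\Lambda\}$, $m\ge Q^3$ and $\sqrt T\ge m^4$, we have
$$8\lambda U\le1,\qquad 2\eta m^2\le UQ^{-2},\qquad\max\{\eta,\rho\}\le Q/m^4.\tag{2}$$

For $\alpha\in\mathbb N_0^d$, let
$$\varphi_\alpha(x)=e^{-\|x\|^2/(2\sigma^2)}\frac{x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},$$
so that $\kappa_\sigma(x,x')=\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x')$. The *basis function vector* is $\phi=(\varphi_\alpha)_{|\alpha|\le n}$. It can be evaluated in $O(D)$ time, each monomial being obtained from an earlier one [Cotter *et al.*, 2011]. It satisfies
$$\|\phi(x)\|\le1,\qquad\|\phi(x)-\phi(x')\|\le\sqrt{2-2\kappa_\sigma(x,x')}\le\|x-x'\|/\sigma_{\min}.\tag{3}$$

The *hypothesis sketch* at round $t$ is $\langle w_t,\phi(\cdot)\rangle$, with weight vector $w_t\in\mathbb R^D$. Write
$$z_t=y_t\phi(x_t),\qquad h_t(u)=1-\langle u,z_t\rangle,\qquad a_t=\mathbf 1\{h_t(w_t)>0\}.$$
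The loss of $u$ is $[h_t(u)]_+$, and $-a_tz_t$ is a subgradient at $w_t$. The next two steps let us learn while rarely computing $z_t$ or $a_t$.

**Subgradient Sketching:** Partition $\mathcal X$ into $k^d$ equal cubes, the *coarse cells*, and each of these into $m^d$ equal cubes, the *fine cells*. By (3), $\phi$ varies by at most $Q^{-3}$ on a coarse cell and by at most $Q^{-3}/m$ on a fine cell. At each round, draw independent bits $\xi_t$ and $\zeta_t$ with means $1/Q$ and $1/m$. We write $\mathrm E_t$ for the expectation given the past and $(x_t,y_t)$.

Let $\bar x_t$ be the center of the coarse cell of $x_t$, and let $\bar z_t=y_t\phi(\bar x_t)$. We estimate $z_t$ by $\hat z_t=\bar z_t+Q\xi_t(z_t-\bar z_t)$. Then
$$\mathrm E_t\hat z_t=z_t,\qquad\|\hat z_t-z_t\|\le Q^{-2}.\tag{4}$$

A *slot* is a pair of a fine cell and a label, so there are $B$ slots. Each stores a bit, initially $0$. Let $b_t$ be the bit in the slot of $(x_t,y_t)$ at the start of round $t$. It serves as a guess of $a_t$. If $\zeta_t=1$, we compute $a_t$ and overwrite the bit with it. We call round $t$ a *flip* if the bit changes, that is, if
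$$\chi_t:=\zeta_t|a_t-b_t|=1.$$

**Weight Vector Sketching:** An unbiased estimate of $a_th_t(u)$ is
$$\hat\ell_t(u)=b_t(1-\langle u,\hat z_t\rangle)+m\zeta_t(a_t-b_t)h_t(u).$$
Its gradient can have norm of order $m$ at a flip. We therefore use the *Damped Sketched Loss* (DSL)
$$\mathrm{DSL}_t(u)=\hat\ell_t(u)+\frac\lambda2\chi_th_t(u)^2,$$
and let $w_t$ be the minimizer over $\mathbb R^D$ of
$$F_t(u)=\frac{U^2}{2\eta}+\frac{\mu_t}2\big(\|u\|^2-U^2\big)+\sum_{i<t}\mathrm{DSL}_i(u),$$
where $\mu_1=1/\eta$. Explicitly, $w_t=(\mu_tI+C_t)^{-1}\theta_t$, with $\theta_1=0$, $C_1=0$ and
$$\theta_{t+1}=\theta_t+b_t\bar z_t+Q\xi_tb_t(z_t-\bar z_t)+\chi_t\big(m(a_t-b_t)+\lambda\big)z_t,\qquad C_{t+1}=C_t+\lambda\chi_tz_tz_t^\intercal.\tag{5}$$

Before the first round, draw $t_0$ uniformly from $[m]$. Round $t$ ends with a *refresh* if $\zeta_t=1$ or $t\equiv t_0\pmod m$. At a refresh, $\mu_{t+1}$ is the first of $\mu_t,2\mu_t,4\mu_t,\dots$ for which $\|w_{t+1}\|\le2U$. Otherwise $\mu_{t+1}=\mu_t$.

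Let $s=s(t)$ be the round following the last refresh before round $t$, or $s=1$ if there was none. Then $t-s<m$. During rounds $s,\dots,t-1$, neither $\mu$ nor $C$ changes, and each increment $b_i\hat z_i$ of $\theta$ has norm at most $2$. Since $\mu_t\ge1/\eta$,
$$\|w_s\|\le2U,\qquad\|w_t-w_s\|\le2\eta m,\qquad\|w_t\|\le3U.\tag{6}$$

## 4 Application to Online Kernel Selection

In this section we combine sketches over a geometric grid of bandwidths, a standard discretization (see, for example, Jun and Ohn [2026]). We run one sketch for each $\sigma_j=\sigma_{\min}e^{(j-1)\varepsilon/d}$, $j\in[M]$, and mark its quantities with a subscript $j$. All sketches share the cells and the draws $\xi_t,\zeta_t,t_0$.

The prediction of sketch $j$ and two approximations of it are
$$v_{t,j}=\operatorname{clip}\langle w_{t,j},\phi_j(x_t)\rangle,\qquad v'_{t,j}=\operatorname{clip}\langle w_{s,j},\phi_j(x_t)\rangle,\qquad v''_{t,j}=\operatorname{clip}\langle w_{s,j},\phi_j(\bar x_t)\rangle.$$
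Starting from $S_{1,j}=0$, we score the kernels by
$$\hat v_{t,j}=v''_{t,j}+Q\xi_t(v'_{t,j}-v''_{t,j})+m\zeta_t(v_{t,j}-v'_{t,j}),\qquad S_{t+1,j}=S_{t,j}+y_t\hat v_{t,j},\tag{7}$$
and give them probabilities $p_{t,j}\propto\exp(\rho S_{t,j})$. By (6), $|v'_{t,j}-v''_{t,j}|\le2UQ^{-3}$ and $|v_{t,j}-v'_{t,j}|\le2\eta m$. With (2), this yields
$$\mathrm E_t\hat v_{t,j}=v_{t,j},\qquad|\hat v_{t,j}-v_{t,j}|\le\nu:=3UQ^{-2}\le1.\tag{8}$$

Define
$$\pi_t=\sum_jp_{t,j}v_{t,j},\qquad\pi'_t=\sum_jp_{s,j}v'_{t,j},\qquad\pi''_t=\sum_jp_{s,j}v''_{t,j}.$$
We draw $V_t$ uniformly from $[-1,1]$, independently of all other draws, and predict
$$\hat y_t=\operatorname{sgn}(\pi_t-V_t).\tag{9}$$
Thus $\mathrm E_t\hat y_t=\pi_t$. This label has the same law as one obtained by selecting a kernel from $p_t$ and randomly rounding its prediction.

The sign in (9) can usually be found without $\pi_t$. Since $|S_{t,j}-S_{s,j}|\le2m$, we have $p_{t,j}\ge e^{-4\rho m}p_{s,j}$, and so $\|p_t-p_s\|_1\le8\rho m$. By (2),
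$$|\pi_t-\pi_t'|\le2\eta m+8\rho m\le\frac1m,\qquad|\pi_t-\pi''_t|\le\frac1m+\frac{2U}{Q^3}\le\frac1Q.\tag{10}$$
So $\pi_t''$ determines the sign unless $V_t$ is within $1/Q$ of it, and $\pi_t'$ determines the sign unless $V_t$ is within $1/m$ of it. The value $\pi_t''$ depends on $x_t$ only through its coarse cell, so we tabulate it at each refresh.

The updates can usually be deferred as well. Without $\xi_t$ and $\zeta_t$, the only increments in (5) and (7) are $b_{t,j}\bar z_{t,j}$ and $y_tv''_{t,j}$. Between refreshes, these depend only on the *type* of the round: its coarse cell, its label and its pattern $(b_{t,1},\dots,b_{t,M})$. We keep a counter for each of the $2^{M+1}k^d$ types, and each slot stores its pattern as one integer below $2^M$. A *flush* adds the increments of each type, multiplied by its count, to all $\theta_j$ and $S_j$, and resets the counters. Algorithm 1, called OKS-DSL, collects these steps.

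**Algorithm 1** OKS-DSL Algorithm

**Require:** $T$, $R$, $\Omega$, $\varepsilon$

Draw $t_0$. Set all bits, counters, table entries, $\theta_j$, $C_j$, $S_j$ and $w_{1,j}$ to zero. Set $\mu_j=1/\eta$ and $p_{1,j}=1/M$.

**for** $t=1,\dots,T$ **do**

1. Receive $x_t$, locate its two cells, and draw $V_t,\xi_t,\zeta_t$.
2. Read $\pi\leftarrow\pi_t''$ from the table.
3. If $|\pi-V_t|\le1/Q$:
   - compute $\pi\leftarrow\pi_t'$;
   - if now $|\pi-V_t|\le1/m$, flush and compute $\pi\leftarrow\pi_t$.
4. Predict $\hat y_t=\operatorname{sgn}(\pi-V_t)$ and receive $y_t$.
5. If $\zeta_t=1$, flush and compute $w_{t,j}$, $v_{t,j}$ and $a_{t,j}$ for all $j$.
6. Increment the counter of the type of round $t$.
7. If $\xi_t=1$, add the terms of (5) and (7) that contain $\xi_t$.
8. If $\zeta_t=1$, add the terms that contain $\zeta_t$ or $\chi_{t,j}$, and store $(a_{t,j})_j$ in the slot.
9. At a refresh, flush, compute and store all $\mu_{t+1,j}$, $w_{t+1,j}$ and $p_{t+1,j}$, and rebuild the table.

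**end for**

The counters are always flushed before the stored weight vectors are replaced. Together with (10), this shows that Algorithm 1 implements (5), (7) and (9) exactly.

## 5 Theoretical Analysis

We now bound the regret and the cost of OKS-DSL, show that the regret order and the running time are optimal, and compare with earlier approaches.

### 5.1 Regret Analysis

The difficulty lies in the flips. Plain gradient descent on $\hat\ell_t$ would only give a bound of order $\sqrt{mT}$. The following theorem shows that damping removes the factor $\sqrt m$ altogether.

**Theorem 1** (Regret Bound). *Let $\ell$ be the hinge loss, $R\ge1$, $\varepsilon\in(0,1]$ and $M=1+\lfloor(d/\varepsilon)\ln(\sigma_{\max}/\sigma_{\min})\rfloor$. Let $T$ satisfy (1), as every $T\ge T_0$ does. Against any adaptive adversary, Algorithm 1 satisfies*
$$\mathrm E[\mathrm{Reg}_T]\le\overline{\mathrm R}:=(1+\varepsilon)R\sqrt T+\sqrt{2T\ln M}.$$
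*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta-1/T$,*
$$\mathrm{Reg}_T\le\overline{\mathrm R}+\sqrt{2T\ln(1/\delta)}.$$

*Proof.* Let $\mathcal N$ be a $(U/T)$-net of the ball $\{u\in\mathbb R^D:\|u\|\le U\}$, contained in that ball, with $|\mathcal N|\le(3T)^D$. Write $\ell_t(v)=\ell(v,y_t)$. For $f\in\mathcal F_R$, $j\in[M]$ and $u\in\mathcal N$, we split $\sum_t[\ell_t(\pi_t)-\ell_t(f(x_t))]$ into
$$\underbrace{\sum_t[\ell_t(\pi_t)-\ell_t(v_{t,j})]}_{\text{Selection error}}+\underbrace{\sum_t[\ell_t(v_{t,j})-\ell_t(\langle u,\phi_j(x_t)\rangle)]}_{\text{Optimization error}}+\underbrace{\sum_t[\ell_t(\langle u,\phi_j(x_t)\rangle)-\ell_t(f(x_t))]}_{\text{Approximation error}}.$$
We bound the first two terms for each fixed $j$ and $u$, and then choose $j$ and $u$ to make the third small.

**Selection error.** This term vanishes if $M=1$, so let $M\ge2$. The loss is affine on $[-1,1]$, so the term equals $\sum_ty_t(v_{t,j}-\pi_t)$. By (8), the gains $y_t\hat v_{t,i}$ lie in $[-1-\nu,1+\nu]$. Fact (E) gives
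$$\sum_ty_t\Big(\hat v_{t,j}-\sum_ip_{t,i}\hat v_{t,i}\Big)\le\frac{1+(1+\nu)^2}2\sqrt{2T\ln M}\le(1+2\nu)\sqrt{2T\ln M}.$$
Replacing $\hat v$ by $v$ changes each summand by a martingale difference of size at most $2\nu$. We apply (A), and use $\ln M\le\Lambda$ and $U\sqrt\Lambda\le Q$. With probability at least $1-e^{-\Lambda}$,
$$\text{Selection error}\le\sqrt{2T\ln M}+4\nu\sqrt{2T\Lambda}\le\sqrt{2T\ln M}+17\sqrt T/Q.\tag{11}$$

**Optimization error.** We drop the index $j$. Let
$$G_t=[h_t(u)]_+-a_th_t(u)\ge0,\qquad X_t=(a_t-b_t)\langle u-w_t,z_t\rangle.$$
The quantity $G_t$ is the gap between the competitor's loss and its linearization at $w_t$. Clipping does not increase the hinge loss, so the optimization error is at most $\sum_ta_t\langle u-w_t,z_t\rangle-\sum_tG_t$. By the definition of $\hat\ell_t$, this expression equals
$$\sum_t[\hat\ell_t(w_t)-\hat\ell_t(u)]+\sum_tb_t\langle u-w_t,z_t-\hat z_t\rangle+\sum_t(1-m\zeta_t)X_t-\sum_tG_t.\tag{12}$$

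*Step 1: the sketched losses.* We first check that a doubling of $\mu$ never lowers the minimum of the objective. It takes place only when the current minimizer $(\mu I+C)^{-1}\theta$ has norm above $2U$. In an eigenbasis of $C\succeq0$, doubling multiplies each coordinate of the minimizer by a factor of at least $1/2$. So the new minimizer $w$ has $\|w\|>U$, and the added term $\frac\mu2(\|w\|^2-U^2)$ is positive there. Hence $\min F_{t+1}\ge\min(F_t+\mathrm{DSL}_t)$.

The quadratic $F_t+\mathrm{DSL}_t$ has Hessian $\mu_tI+C_{t+1}\succeq A_t:=\eta^{-1}I+C_{t+1}$. Its gradient at $w_t$ is $-g_t$, where
$$g_t=b_t\hat z_t+\chi_t\big(m(a_t-b_t)+\lambda h_t(w_t)\big)z_t.$$
Therefore
$$\min F_{t+1}\ge\min F_t+\mathrm{DSL}_t(w_t)-\tfrac12g_t^\intercal A_t^{-1}g_t.$$
We have $\min F_1=0$. Since $\|u\|\le U$, we also have $F_{T+1}(u)\le U^2/(2\eta)+\sum_t\mathrm{DSL}_t(u)$. Summing over $t$ gives
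$$\sum_t[\mathrm{DSL}_t(w_t)-\mathrm{DSL}_t(u)]\le\frac{U^2}{2\eta}+\frac12\sum_tg_t^\intercal A_t^{-1}g_t.\tag{13}$$

If $\chi_t=0$, then $\|g_t\|\le1+Q^{-2}$ by (4). If $\chi_t=1$, then $g_t=b_t(\hat z_t-z_t)+c_tz_t$ with $|c_t|\le1+m+4\lambda U\le2m$, because $|h_t(w_t)|\le4U$. In that case $\frac12g_t^\intercal A_t^{-1}g_t\le\eta Q^{-4}+4m^2z_t^\intercal A_t^{-1}z_t$. So in both cases
$$\tfrac12g_t^\intercal A_t^{-1}g_t\le\tfrac\eta2(1+3Q^{-2})+4m^2\chi_tz_t^\intercal A_t^{-1}z_t.$$
As in Hazan *et al.* [2007], the matrix determinant lemma gives
$$\lambda\sum_t\chi_tz_t^\intercal A_t^{-1}z_t=\sum_t\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\ln\frac{\det A_T}{\det A_0}\le D\ln(1+\eta\lambda T)\le\Lambda.$$
We substitute these bounds into (13) and use $m^2\Lambda/\lambda\le\sqrt T/Q$. The result is
$$\sum_t[\hat\ell_t(w_t)-\hat\ell_t(u)]\le U\sqrt T+\frac{6\sqrt T}Q+\frac\lambda2\sum_t\chi_t\big(h_t(u)^2-h_t(w_t)^2\big).\tag{14}$$

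*Step 2: the sampling errors.* By (4) and (6), the second sum in (12) consists of martingale differences of size at most $4UQ^{-2}$. By (A), with probability at least $1-e^{-\Lambda}$,
$$\sum_tb_t\langle u-w_t,z_t-\hat z_t\rangle\le4UQ^{-2}\sqrt{2T\Lambda}\le6\sqrt T/Q.\tag{15}$$

For the third sum, let $\tau=\lambda/(4m^2)$ and $Y_t=\tau m\zeta_tX_t$. The variable $X_t$ is determined before $\zeta_t$ is drawn. It satisfies $|X_t|\le4U$, so $|Y_t|\le1/2$. The inequality $e^{-Y-Y^2}\le1-Y$ holds for $|Y|\le1/2$, and hence
$$\mathrm E_t\exp(\tau X_t-Y_t-Y_t^2)\le e^{\tau X_t}(1-\tau X_t)\le1.$$
By Markov's inequality, $\sum_t(\tau X_t-Y_t-Y_t^2)\le\Lambda$ with probability at least $1-e^{-\Lambda}$. Note that $\zeta_tX_t^2=\chi_t(h_t(w_t)-h_t(u))^2$. Dividing by $\tau$, we obtain
$$\sum_t(1-m\zeta_t)X_t\le\frac\Lambda\tau+\frac\lambda4\sum_t\zeta_tX_t^2\le\frac{4\sqrt T}Q+\frac\lambda2\sum_t\chi_t\big(h_t(u)^2+h_t(w_t)^2\big).\tag{16}$$
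When (14)–(16) are inserted into (12), the terms $h_t(w_t)^2$ cancel, leaving
$$\text{Optimization error}\le U\sqrt T+\frac{16\sqrt T}Q+\lambda\sum_t\chi_th_t(u)^2-\sum_tG_t.\tag{17}$$

*Step 3: the flips pay for the damping.* Let $i<t$ be consecutive flips of the same slot. Then $a_i=b_t\ne a_t$. The two examples have the same label and the same fine cell, so
$$|h_i(u)-h_t(u)|\le\beta:=U/(mQ^3).$$
We claim that
$$[\,|h_t(u)|-\beta\,]_+\le G_i+G_t.$$
If $h_t(u)>\beta$, both $h_i(u)$ and $h_t(u)$ are at least $h_t(u)-\beta>0$. The one of the two rounds with $a=0$ then has $G=h(u)\ge h_t(u)-\beta$. If $h_t(u)<-\beta$, both values are at most $h_t(u)+\beta<0$. The round with $a=1$ then has $G=-h(u)\ge|h_t(u)|-\beta$. In the remaining case the left side is zero, so the claim holds.

Since $|h_t(u)|\le2U$, it follows that
$$h_t(u)^2\le2\beta^2+2[\,|h_t(u)|-\beta\,]_+^2\le2\beta^2+4U(G_i+G_t).$$
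Each round belongs to at most two such pairs, and the first flip of each slot contributes at most $4U^2$. Using (1) and (2),
$$\lambda\sum_t\chi_th_t(u)^2\le4\lambda U^2B+2\lambda\beta^2T+8\lambda U\sum_tG_t\le\Big(\frac{4Q^4}{m^6}+\frac{2U^2}{Q^4}\Big)\sqrt T+\sum_tG_t.$$
The expression in parentheses is at most $2/Q$. By (17), with probability at least $1-2e^{-\Lambda}$,
$$\text{Optimization error}\le U\sqrt T+18\sqrt T/Q.\tag{18}$$

**Approximation error.** Let $\|f\|_{\mathcal H_\sigma}\le R$ with $\sigma\in\Omega$, and choose $j$ with $\sigma_j\le\sigma<\sigma_je^{\varepsilon/d}$. The spectral density of $\kappa_\sigma$ is $(\sigma^2/2\pi)^{d/2}e^{-\sigma^2\|\omega\|^2/2}$, which is at most $e^\varepsilon$ times that of $\kappa_{\sigma_j}$. So $e^\varepsilon\kappa_{\sigma_j}-\kappa_\sigma$ is positive semidefinite. By (K), $f=\sum_\alpha u^*_\alpha\varphi_{j,\alpha}$ with $\|u^*\|_2\le U$.

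The tail $\sum_{|\alpha|>n}\varphi_{j,\alpha}(x)^2$ equals $\Pr[Z>n]$, where $Z$ is Poisson with mean $\|x\|^2/\sigma_j^2\le d/\sigma_{\min}^2$. It is therefore at most
$$e^{-n}\,\mathrm Ee^Z\le\exp\big((e-1)d/\sigma_{\min}^2-n\big)\le T^{-2}.$$
Let $u\in\mathcal N$ be nearest to $(u^*_\alpha)_{|\alpha|\le n}$. By the Cauchy–Schwarz inequality, $|f(x)-\langle u,\phi_j(x)\rangle|\le2U/T$ on $\mathcal X$. The loss is $1$-Lipschitz, so
$$\text{Approximation error}\le2U\le\sqrt T/Q.\tag{19}$$

**Combining the bounds.** Inequalities (11) and (18) hold for all $j$ and $u$ simultaneously, except with probability
$$\big(M+2M(3T)^D\big)e^{-\Lambda}\le1/T.$$
When they hold, (19) gives, for every $f\in\mathcal F_R$,
$$\sum_t[\ell_t(\pi_t)-\ell_t(f(x_t))]\le U\sqrt T+\sqrt{2T\ln M}+36\sqrt T/Q\le\overline{\mathrm R}-2.$$
The last step uses $U\le(1+2\varepsilon/3)R$, $2\le\sqrt T/Q$ and $37/Q\le\varepsilon/3$. On the exceptional event, the left side is at most $2T$.

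Finally, $\ell_t(\hat y_t)-\ell_t(\pi_t)=y_t(\pi_t-\hat y_t)$ is a martingale difference that lies conditionally in an interval of length $2$. Taking expectations proves the first claim, and (A) proves the second. □

**Remark 1.** *For $T<T_0$ we may predict $0$, so the bound $\overline{\mathrm R}+T_0=O(\sqrt T)$ holds for every $T$. For fixed $R,\Omega,\varepsilon$, we have $\ln(Bm^8)=O(d^3\ln(2d+\ln T))$, so $\ln T_0=O(d^3\ln 2d)$. The theorem is thus a statement about long streams in fixed dimension. Under the norm convention of Zhang and Liao [2020], all competitors lie in the $R$-ball of $\mathcal H_{\sigma_{\min}}$. One may then take $\Omega=\{\sigma_{\min}\}$, which gives $\overline{\mathrm R}=(1+\varepsilon)R\sqrt T$. This is within a factor $1+\varepsilon$ of the standard bound for kernel gradient descent with no budget.*

### 5.2 Complexity Analysis

**Theorem 2** (Complexity). *Under (1), after $O(B)$ operations of initialization, Algorithm 1 uses $O(d)$ expected operations at every round. Its total time is $O(dT)$ with probability at least $1-1/T$. The constants in these bounds are absolute. It stores $O(B)$ numbers, and $B=O\big((\ln T)^{3d(d+1)(d+2)}\big)$ for fixed $d,R,\Omega,\varepsilon$.*

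*Proof.* The work is of three kinds.

First, every round locates two cells, reads a table entry and a slot, and increments a counter. This takes $O(d)$ operations.

Second, computing $\pi_t'$ or executing step 7 takes $O(MD)=O(Q)$ operations. Given the past, each happens with probability at most $1/Q$.

Third, there are the operations on the full state. A flush or a rebuilding of the table takes $O(2^Mk^dMD)=O(m)$ operations. Updating the matrices and solving for the weight vectors takes $O(MD^3)$. By (5), $\|\theta_{t,j}\|\le(m+3)T\le T^2$, so $\mu_j\ge1$ is doubled only while it is below $T^2$. All doublings in a refresh therefore cost $O(MD^3\ln T)=O(Q^3)=O(m)$. Work of this kind occurs only if $|\pi'_t-V_t|\le1/m$, or $\zeta_t=1$, or $t\equiv t_0\pmod m$. Each of these events has probability at most $1/m$.

The expected cost of a round is thus
$$O(d)+\frac2Q\,O(Q)+\frac3m\,O(m)=O(d).$$

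For the total time, note that $\sqrt{2T\ln(2T)}\le T/m$. By (A), with probability at least $1-1/T$, at most $3T/Q$ rounds involve work of the second kind and at most $4T/m+1$ involve work of the third. The initialization costs $O(B)=O(T)$.

The memory holds $B$ patterns, $O(m)$ counters and table entries, and $O(MD^2)=O(Q^2)$ further numbers. The order of $B$ follows from $Q=O(\ln^{d+1}T)$, $k=O(Q^3)$ and $m=O(Q^{3d+3})$. □

Neither the order of the regret nor that of the running time can be improved. Part (a) below is classical.

**Proposition 1** (Lower Bounds). *Let $R\ge1$.*

*(a) Every learner has expected regret at least $\sqrt{T/3}$ against some adversary.*

*(b) If $\sigma_{\min}\le1$, there is an i.i.d. stream with the following property. Every learner that reads on average at most $d/20$ coordinates of $x_t$ before predicting has expected regret at least $T/11$.*

*Proof.* Let $f=\kappa_{\sigma_{\min}}(0,\cdot)$, which has norm $1$. Every $v\in\mathbb R$ satisfies $\ell(v,1)+\ell(v,-1)\ge2$.

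(a) Take $x_t=0$ and independent uniform labels, and let $W=\sum_ty_t$. The learner's expected loss is at least $T$, while the better of $\pm f$ loses $T-|W|$. By Hölder's inequality, $\mathrm E|W|\ge(\mathrm EW^2)^{3/2}(\mathrm EW^4)^{-1/2}\ge\sqrt{T/3}$.

(b) With probability $1/2$, let $(x_t,y_t)=(0,1)$. Otherwise let $x_t$ be a uniformly random standard basis vector, with $y_t=-1$. The expected loss of $f$ per round is at most $(1+e^{-1/2})/2<0.804$.

Fix the past and the learner's random draws. Suppose that on input $0$ the learner reads $q$ coordinates and predicts $v$. It then also predicts $v$ on $d-q$ of the basis vectors. Its conditional expected loss is at least
$$\tfrac12\ell(v,1)+\tfrac12(1-q/d)\,\ell(v,-1)\ge1-q/d,$$
and its conditional expected number of reads is at least $q/2$. The average of $\mathrm E q$ over the rounds is therefore at most $d/10$, so the total expected loss is at least $0.9T$. The regret is at least $0.096T>T/11$. □

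**Remark 2.** *Theorems 1 and 2 extend to all anisotropic kernels $\exp(-\frac12(x-x')^\intercal P(x-x'))$ with $\sigma_{\max}^{-2}I\preceq P\preceq\sigma_{\min}^{-2}I$. Let $r=\varepsilon/(d\sigma_{\max}^2)$. Fix in advance an $r$-net of these matrices in operator norm, of size $M\le(1+2/(r\sigma_{\min}^2))^{d(d+1)/2}$, and add $rI$ to its members to obtain $P_1,\dots,P_M$. Every $P$ then satisfies $P\preceq P_j\preceq(1+2\varepsilon/d)P$ for some $j$. So the spectral density of its kernel, which is the density of $N(0,P)$, is at most $e^\varepsilon$ times that of $N(0,P_j)$. Let $\phi_j(x)$ be the bandwidth-one basis function vector at $P_j^{1/2}x$, which costs $O(d^2+D)=O(D)$. Since $\|P_j\|\le2\sigma_{\min}^{-2}$, the proofs apply with this $M$ and with $\sigma_{\min}/\sqrt2$ in place of $\sigma_{\min}$. The expected time per round remains $O(d)$, although a direct evaluation of one such kernel takes order $d^2$ operations.*

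| Approach | Time per round | Space | Candidate kernels | Hinge regret bound |
|---|---|---|---|---|
| OKS [Yang *et al.*, 2012] | $O(N+dt)$ | $O(N+dT)$ | $N$ | $O(N\sqrt T)$ |
| OKS-SIL [Zhang and Liao, 2020] | $O(dB_0)$ | $O(dB_0)$ | Continuum | $O(\sqrt T)$ for hypothesis values $O(1/\sqrt T)$ |
| Gradient descent on Taylor features [Cotter *et al.*, 2011] | $O((\ln T/\ln\ln T)^d)$ | Same as time | $1$ | $O(\sqrt T)$ |
| POMDR [Li and Liao, 2023] | $O(d\ln T+\ln^2T)$ | Same as time | $1$ | $O(\sqrt T)$ under exponential eigenvalue decay |
| **OKS-DSL** | $O(d)$ expected | $(\ln T)^{O(d^3)}$ | Continuum | $O(\sqrt T)$ |

Table 1: Worst-case guarantees for fixed $d$, $R$ and $\Omega$ ($N$: size of a finite kernel set; $B_0$: the constant budget of OKS-SIL).

Table 1 shows two gains. (a) Compared with OKS-SIL, the regret bound holds for all bounded data and all competitors of bounded norm, and the time no longer depends on a budget. (b) Compared with the polylogarithmic-time approaches, the time no longer depends on $T$, even with a continuum of kernels. In exchange, the memory is larger, the predictions are randomized, and the per-round time bound holds in expectation.

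## 6 Conclusion

We have shown that, in fixed dimension, online selection among all Gaussian bandwidths in an interval admits hinge regret of optimal order, at an expected cost per round proportional to that of reading the instance. The key observation is that disagreeing subgradients of nearby examples pay for the damping that controls their variance. The result is asymptotic: the threshold $T_0$ is far too large for practice, and we report no experiments. It remains open whether the memory can also be made constant, and how far the dependence of $T_0$ on $d$ can be reduced.

## References

[Allen-Zhu *et al.*, 2016] Zeyuan Allen-Zhu, Yang Yuan, and Karthik Sridharan. Exploiting the structure: Stochastic gradient methods using raw clusters. In *Advances in Neural Information Processing Systems 29*, 2016.

[Aronszajn, 1950] Nachman Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68(3):337–404, 1950.

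[Cesa-Bianchi and Lugosi, 2006] Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Cotter *et al.*, 2011] Andrew Cotter, Joseph Keshet, and Nathan Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.

[Defazio *et al.*, 2014] Aaron Defazio, Francis Bach, and Simon Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *Advances in Neural Information Processing Systems 27*, 2014.

[Devroye, 1986] Luc Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[Hazan *et al.*, 2007] Elad Hazan, Amit Agarwal, and Satyen Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[Hofmann *et al.*, 2015] Thomas Hofmann, Aurelien Lucchi, Simon Lacoste-Julien, and Brian McWilliams. Variance reduced stochastic gradient descent with neighbors. In *Advances in Neural Information Processing Systems 28*, 2015.

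[Jézéquel *et al.*, 2019] Rémi Jézéquel, Pierre Gaillard, and Alessandro Rudi. Efficient online learning with kernels for adversarial large scale problems. In *Advances in Neural Information Processing Systems 32*, 2019.

[Jun and Ohn, 2026] Jungbin Jun and Ilsang Ohn. Adaptive Bayesian online learning via expert aggregation. arXiv:2607.20239, 2026.

[Kivinen *et al.*, 2001] Jyrki Kivinen, Alex J. Smola, and Robert C. Williamson. Online learning with kernels. In *Advances in Neural Information Processing Systems 14*, pages 785–792, 2001.

[Le *et al.*, 2017] Trung Le, Tu Dinh Nguyen, Vu Nguyen, and Dinh Phung. Approximation vector machines for large-scale online learning. *Journal of Machine Learning Research*, 18, 2017.

[Li and Liao, 2022] Junfan Li and Shizhong Liao. Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning*, 111, 2022.

[Li and Liao, 2023] Junfan Li and Shizhong Liao. Improved kernel alignment regret bound for online kernel learning. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*, 2023.

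[Li and Liao, 2024] Junfan Li and Shizhong Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

[Rhee and Glynn, 2015] Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

[Steinwart and Christmann, 2008] Ingo Steinwart and Andreas Christmann. *Support Vector Machines*. Springer, 2008.

[van Erven and Koolen, 2016] Tim van Erven and Wouter M. Koolen. MetaGrad: Multiple learning rates in online learning. In *Advances in Neural Information Processing Systems 29*, 2016.

[Yang *et al.*, 2012] Tianbao Yang, Mehrdad Mahdavi, Rong Jin, Jinfeng Yi, and Steven C. H. Hoi. Online kernel selection: Algorithms and evaluations. In *Proceedings of the 26th AAAI Conference on Artificial Intelligence*, 2012.

[Zhang and Liao, 2020] Xiao Zhang and Shizhong Liao. Hypothesis sketching for online kernel selection in continuous kernel space. In *Proceedings of the 29th International Joint Conference on Artificial Intelligence*, pages 2498–2504, 2020.

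[Zhang *et al.*, 2021] Xiao Zhang, Shizhong Liao, Jun Xu, and Ji-Rong Wen. Regret bounds for online kernel selection in continuous kernel space. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence*, 2021.
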